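\documentclass{amsart}

\usepackage{amsmath,amsfonts,bbm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand\ind[1]{\mathbbm{1}_{\{#1\}}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Var{\mathrm{Var}}
\def\Bin{\mathrm{Bin}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\eps{\varepsilon}
\def\etal{{\em et al.}}

\title[Identification thresholds for a sampled urn]{Identification thresholds for a sampled urn with mixed or piecewise Pareto distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An urn contains $K$ colors, the numbers of balls of the various colors are i.i.d., and a fraction $p\to0$ of the balls is sampled. We determine how large $K$ must be for $K$ and the size distribution to be recoverable, when this distribution is built from several Pareto laws with exponents in a known interval $[a,b]\subset(0,\infty)$. Suppose first that it is an arbitrary mixture of such laws, with location parameter $1$, and that $K=p^{-\tau+o(1)}$. Then uniformly consistent recovery is possible for $\tau>\kappa$ and impossible for $\tau<\kappa$, where $\kappa=(2b-a)\,\mathbf E\big(a/(2b-a)\big)$ and $\mathbf E$ is the complete elliptic integral of the second kind. Above the threshold, the minimax relative error is $p^{\rho(\tau)+o(1)}$ for an explicit function $\rho$. Suppose next that the distribution is piecewise Pareto with at most $m$ pieces and unknown break points, and that $b<2m-2$. Then recovery is possible if and only if $Kp^{4m-4-a}\to\infty$, and the minimax relative error on $K$ is of order $(Kp^{4m-4-a})^{-1/2}$. The results hold when balls are sampled independently, and also for sampling with replacement when $a>1$ and $pK\to\infty$.
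\end{abstract}

\keywords{Packet sampling, Pareto distribution, minimax estimation, subharmonic functions.}

\maketitle

\section{Introduction}

Consider an urn with $K$ colors, in which the numbers of balls of the different colors are independent copies of a heavy tailed random variable $v$. A small fraction $p$ of the balls is sampled, and one records the number $W_j$ of colors seen exactly $j$ times, for $j\geq1$. The problem is to recover $K$ and the distribution of $v$. In Internet measurement, balls are packets and colors are flows. Most flows are small and leave no trace in the sample.

Fricker, Guillemin and Robert~\cite{FGR} study this problem for two sampling rules. In the \emph{uniform model} the balls are drawn with replacement, and in the \emph{probabilistic model} each ball is kept with probability $p$. They show how the parameters of a single Pareto distribution, and then $K$, are obtained from the mean values $\E(W_j)$. They close by observing that actual flow sizes are described only by a series of Pareto distributions, a case that they leave open. Such behavior is documented on traffic traces by Chabchoub \etal~\cite{CFGR2}, and heuristics for it are given in~\cite{CFGR1}.

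Some assumption on $v$ is needed. For an arbitrary urn with $V$ balls, $K$ can be estimated with error $o(V)$ only if $p\log V\to\infty$, so that the urn has to be exponentially large in $1/p$. See Valiant and Valiant~\cite{VV}, Wu and Yang~\cite{WY} and Polyanskiy and Wu~\cite{PW}, and also Hohn and Veitch~\cite{HV} and Murai \etal~\cite{Murai} for the difficulty of inverting packet sampling. Shape constraints such as complete monotonicity have been used to estimate a number of species, see Balabdaoui and Kulagina~\cite{BK}. Favaro and Naulet~\cite{FN} go far beyond the logarithmic range in the related problem of predicting new species, under a second order condition that ties the population to a single power law. We know of no earlier determination of the sampling rate needed when several power laws are present.

We solve this problem for the two natural ways of combining Pareto laws with exponents in a given interval $[a,b]$.

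The main result concerns \emph{mixtures}, $\P(v\geq n)=\int_{[a,b]}n^{-\alpha}\mu(d\alpha)$, with $\mu$ completely unknown. Although this class is infinite dimensional, an urn of polynomial size in $1/p$ suffices. The critical size is $K=p^{-\kappa+o(1)}$, where
\[
\kappa=\int_0^1\sqrt{\frac{(2b-a)^2-a^2w^2}{1-w^2}}\,dw
\]
is a quarter of the perimeter of the ellipse with semi-axes $2b-a$ and $2\sqrt{b(b-a)}$. One might have expected the exponent $2b-a$. Indeed, this is the point at which the $Kp^b$ large colors of the lightest component emerge from the fluctuations $\sqrt{Kp^a}$ of the heaviest one. The true exponent is strictly larger, by a factor between $1$ and $\pi/2$. For $[a,b]=[1.2,1.8]$ it is about $3.52$ instead of $2.4$. We also obtain the exact exponent of the minimax error at every polynomial size above the threshold (Theorem~\ref{thmix}).

The second result concerns \emph{piecewise} Pareto distributions, whose tail is a broken line with at most $m$ pieces in log--log scale. The break points are arbitrary. In particular they may lie far below $1/p$, where rescaling the sampled tail reveals nothing. When $b<2m-2$, which covers every $m\geq2$ if the exponents are below $2$, we find the exact order of the minimax error on $K$. It is attained by an estimator that uses only $2m$ counts (Theorem~\ref{thpiece}).

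The proofs use several known ideas. Inversion of the generating function goes back to Good and Toulmin~\cite{GT} and is used for packet sampling in~\cite{HV}. Lower bounds by moment matching are standard for this problem~\cite{RRSS,WY}. Theorem~\ref{thmix} is reduced to the extrapolation of an entire function from noisy values on a half-line. Batenkov, Demanet and Mhaskar~\cite{BDM} used weighted potential theory to extrapolate entire functions observed through an exponentially decaying window, and Brown and Grabovsky~\cite{BG} studied the extrapolation of completely monotone functions. The extremal problem met here is a different one, and we solve it explicitly. The passage from a subharmonic function to an entire function by discretizing the Riesz measure is classical, see Yulmukhametov~\cite{Yul}. Theorem~\ref{thpiece} starts from the sign change argument of the theory of Chebyshev systems~\cite{KS}.

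The paper is organized as follows. Section~\ref{notation} gives the definitions and the tools for comparing two urns under both sampling rules. Mixtures are treated in Section~\ref{mixtures} and piecewise Pareto distributions in Section~\ref{pieces}. Section~\ref{conclusion} discusses the scope of the results.

\section{Notation and basic results}\label{notation}

\subsection{Definitions and assumptions}

The urn contains $v_i\geq1$ balls of color $i$, for $1\le i\le K$. The $v_i$ are independent copies of an integer valued variable $v$, and $V=v_1+\cdots+v_K$. We write $S(n)=\P(v\geq n)$ and identify the urn with its \emph{counting function}
\[
N(n)=KS(n),\qquad n\geq1,
\]
so that $K=N(1)$. For a difference $D$ of two counting functions, put
\[
\|D\|=\sum_{n\geq1}|D(n)-D(n+1)|\ \geq\ |D(1)|.
\]
This is the total error on the mean numbers of colors of each size. Throughout, $0<a<b$ are fixed and known.

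\begin{definition}[Mixtures]
An urn belongs to $\mathcal M(a,b)$ if $S(n)=\int n^{-\alpha}\mu(d\alpha)$ for some probability measure $\mu$ on $[a,b]$.
\end{definition}

\begin{definition}[Piecewise Pareto urns]
An urn belongs to $\mathcal P_m(a,b)$ if $S$ extends to $[1,\infty)$ in such a way that $t\mapsto\log S(e^t)$ is continuous and piecewise linear, with at most $m$ pieces and slopes in $[-b,-a]$.
\end{definition}

In both classes $\P(v\geq x)\leq x^{-a}$ for all $x>0$.

Let $\tilde v_i$ be the number of sampled balls of color $i$. In the \emph{probabilistic model}, each ball is sampled with probability $p$, independently of the others. In the \emph{uniform model}, $\lfloor pV\rfloor$ balls are drawn uniformly with replacement. We also use an auxiliary \emph{Poisson model}, in which each ball is drawn an independent Poisson number of times with mean $p$. The rate $p$ is known, and the observations are
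\[
W_j=\sum_{i=1}^K\ind{\tilde v_i=j},\qquad W_j^+=\sum_{\ell\geq j}W_\ell,\qquad j\geq1 .
\]
Estimators may be randomized. We let $p\to0$ along a sequence, and $K_p\to\infty$ denotes a sequence of integers that fixes the order of magnitude of $K$.

\begin{definition}[Achievable accuracy]
An accuracy $\eps_p$ is \emph{achievable} on a class of urns if there is an estimator $\hat K$ such that
\[
\sup\P\big(|\hat K-K|>\eps_pK\big)\longrightarrow0,
\]
where the supremum is over the urns of the class with $K_p/2\leq K\leq2K_p$.
\end{definition}

\emph{Whenever the uniform model is considered, we assume that $a>1$ and $pK_p\to\infty$.} The letters $c,C$ denote positive constants that depend neither on $p$ nor on the urn. The symbols $o$, $O_\P$ and $o_\P$ are uniform over the urns considered.

\subsection{Poisson approximation and comparison of the sampling rules}

The hypotheses and conclusions of our theorems are unchanged when $p$ is multiplied by a constant. By the next lemma, it is therefore enough to construct estimators in the probabilistic and Poisson models, where the colors are independent.

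\begin{lemma}\label{simul}
A sample of the uniform model can be transformed, without knowledge of the urn, into a sample whose law is within $o(1)$ in total variation of that of the Poisson model with rate $p/2$.
\end{lemma}

\begin{proof}
Let $M=\lfloor pV\rfloor$ be the observed number of draws, and let $M'$ be Poisson with mean $M/2$. Keep $\min(M,M')$ of the draws, chosen at random. Since $pV\geq pK\to\infty$, the law of $\min(M,M')$ given $V$ is within $o(1)$ of the Poisson law with mean $pV/2$. Such a Poisson number of uniform draws is a sample of the Poisson model.
\end{proof}

For lower bounds we use the linear map
\[
(TD)_j=\sum_{n\geq1}\big(D(n)-D(n+1)\big)\,\P(\Bin(n,p)=j),\qquad j\geq1 .
\]
Thus $(TN)_j=\E(W_j)$ in the probabilistic model. Given a reference urn $N_0$, define the norm
\[
\chi(x)=\Big(\sum_{j\geq1}\frac{x_j^2}{(TN_0)_j}\Big)^{1/2}.
\]

\begin{lemma}[Two urns]\label{two}
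Let $N_0$ and $N_1$ be urns, depending on $p$, in one of the two classes. Suppose that their numbers of colors satisfy $K_0=K_p$ and $(1+5\eps_p)K_p\leq K_1\leq3K_p/2$, and that $\chi(T(N_1-N_0))\to0$. Then $\eps_p$ is not achievable in the probabilistic model. If moreover $\eps_p\geq(pK_p)^{-1/2}$, it is not achievable in the uniform model with rate $p/2$.
\end{lemma}

\begin{proof}
In the probabilistic model, the number of colors seen is binomial with success probability at most $\E(\min(1,pv))=o(1)$. By the Chen--Stein bound~\cite{BHJ}, this probability bounds its total variation distance to the Poisson law with the same mean. Under $N_i$, the sequence $W=(W_j)$ is therefore within $o(1)$ of a sequence of independent Poisson variables with means $TN_i$. The Hellinger distance between these two product laws is at most $\chi(T(N_1-N_0))$. Hence the two laws of $W$ are at distance $o(1)$, which proves the first claim.

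In the uniform model, the number of draws $M=\lfloor pV/2\rfloor$ carries additional information, which we hide by randomizing $K$. Under hypothesis $i$, let colors arrive according to a Poisson process of rate $K_i$. Mark each of them with a pair $(v,\tilde v)$ distributed as in the probabilistic model for $N_i$. Put
\[
\nu_i=K_i\,\E\big(v\ind{\tilde v=0}\big)\asymp K_p,\qquad \eta_i=H/(p\nu_i),
\]
where $H\to\infty$ and $H=o(\sqrt{pK_p})$ will be chosen below. The urn consists of the colors that arrive before time $1+\Theta$, with $\Theta$ uniform on $[0,\eta_i]$. Their number is $K_i+o_\P(\sqrt{K_p/p})=K_i+o_\P(\eps_pK_p)$. It is thus enough to prove that the two laws of the uniform sample are at distance $o(1)$.

Up to an event of probability $o(1)$, this sample can be generated from $(W,M)$ by a rule that does not depend on $i$. Indeed, repeat each sampled ball a number of times that is Poisson with parameter $-\log(1-p)$, conditioned to be positive. This gives a sample of the Poisson model with rate at least $p$. With probability $1-o(1)$ it has at least $M$ draws, and we keep $M$ of them at random. It remains to compare the two laws of $(W,M)$.

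Given $\Theta$, the colors with $\tilde v>0$ are independent of the others, and their number is Poisson with mean $(1+\Theta)\,O(pK_p)$. Since $\eta_i\sqrt{pK_p}\to0$, deleting those that arrive after time $1$ changes the law of $(W,M)$ by $o(1)$. After this deletion, $V=V_0+Z(\Theta)$. Here $(W,V_0)$ comes from the time interval $[0,1]$, and $Z$ is an independent compound Poisson process with $\E(Z(t))=\nu_it$.

We have $\E(pZ(\eta_i))=H$. Also $\Var(pZ(\eta_i))\leq CH$, because $n(1-p)^n\leq1/p$. Hence $pZ(\Theta)\leq(1+o(1))H$ with probability $1-o(1)$. Next, truncate the jumps of $Z$ at $p^{-1/2}$ and apply Wald's identity. Since $a>1$, this shows that the mean time spent by $Z$ in any interval of length $2/p$ is at most $(2+o(1))/(p\nu_i)$. Therefore $\P(M=k\mid W,V_0)\leq(2+o(1))/H$ for all $k$. By these two facts, the conditional law of $M$ is within $o(1)$ of the uniform law on
\begin{equation}\label{window}
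\lfloor pV_0/2\rfloor+\{0,1,\dots,\lfloor H/2\rfloor\}.
\end{equation}

Finally, let $X=pv-\tilde v\ind{\tilde v\geq2}$. Then $\E(X)=\P(\tilde v=1)$. Treating the cases $pv\leq1$ and $pv>1$ separately gives $\E(X^2)\leq6\,\E(\min(p^2v^2,pv))=o(p)$. Consequently
\[
pV_0=\sum_{j\geq2}jW_j+(TN_i)_1+o_\P\big(\sqrt{pK_p}\big).
\]
Moreover $(TN_1)_1-(TN_0)_1=o(\sqrt{pK_p})$ by the hypothesis on $\chi$. Couple the two hypotheses so that the sequences $W$ agree with probability $1-o(1)$. The two values of $pV_0$ then differ by $O_\P(s_p)$, for some $s_p=o(\sqrt{pK_p})$ that does not depend on $H$. Choose $H$ with $1+s_p\ll H\ll\sqrt{pK_p}$. The two uniform laws on the sets~\eqref{window} are then at distance $o_\P(1)$.
\end{proof}

\subsection{Bounds for mean values}

\begin{lemma}\label{chi}
Suppose that $\P(v=n)\geq cn^{-a-1}$ for all $n$ under $N_0$.
\begin{enumerate}
\item If $|x_j|\leq2^{-j}\xi$ for all $j$, then $\chi(x)^2\leq C\xi^2/(K_0p^a)$.
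\item If $D(n)=0$ for $n>1/p$ and $\sum_nD(n)n^i=0$ for $0\leq i<J$, then
\[
|(TD)_j|\leq C2^{-j}p\sum_n|D(n)|(np)^J .
\]
\item For every $D$, $\chi(TD)^2\leq CK_0^{-1}\sum_nn^{a+1}(D(n)-D(n+1))^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $U$ be the time of the $(j+1)$th success in Bernoulli trials with parameter $p$. Then $p\,\P(\Bin(n,p)=j)=\P(U=n+1)$ and $\E(U)=(j+1)/p$. By Jensen's inequality,
\[
(TN_0)_j\geq cK_0p^{-1}\E(U^{-a-1})\geq cK_0p^a(j+1)^{-a-1},
\]
and the claim follows.

(2) Summation by parts gives $\sum_{\ell\geq j}(TD)_\ell=p\sum_nD(n)\P(\Bin(n-1,p)=j-1)$, and
\[
\P(\Bin(n-1,p)=j-1)=\sum_{i\geq j-1}(-1)^{i-j+1}\binom i{j-1}\binom{n-1}ip^i .
\]
The terms with $i<J$ vanish after summation against $D$. The others add up to at most $(np)^J\sum_{i\geq j-1}2^i/i!\leq C2^{-j}(np)^J$ in absolute value.

(3) By the Cauchy--Schwarz inequality,
\[
\frac{(TD)_j^2}{(TN_0)_j}\leq\sum_n\frac{(D(n)-D(n+1))^2}{K_0\,\P(v=n)}\,\P(\Bin(n,p)=j).
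\]
Now sum over $j$.
\end{proof}

\section{Mixtures of Pareto distributions}\label{mixtures}

\subsection{The threshold and the error exponent}

Put $\beta=2b-a$ and
\[
G(w)=\sqrt{\frac{\beta^2-a^2w^2}{1-w^2}},\qquad
\kappa=\kappa(a,b)=\int_0^1G(w)\,dw,\qquad
B=\int_0^1\frac{G(w)-\beta}{w^2}\,dw .
\]
Thus $\kappa=\beta\,\mathbf E(a/\beta)>\beta$, where $\mathbf E(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{1/2}d\theta$. For $\tau\geq\kappa$, define $\sigma\in[0,1)$ and $\rho(\tau)$ by
\begin{equation}\label{rho}
\sigma^2=\frac{\tau-\kappa}{\tau-\beta+B},\qquad
\rho(\tau)=\frac1{2(1-\sigma^2)}\int_0^\sigma(G(w)-\beta)\Big(1+\frac{\sigma^2}{w^2}\Big)dw .
\end{equation}
The definition of $\sigma$ is equivalent to
\begin{equation}\label{tau}
\tau-\beta=\frac1{1-\sigma^2}\int_0^1(G(w)-\beta)\Big(1+\frac{\sigma^2}{w^2}\Big)dw .
\end{equation}
The function $\rho$ is continuous and increasing, and $\rho(\tau)<(\tau-\beta)/2$. These formulas also give $\rho(\tau)\asymp(\tau-\kappa)^{3/2}$ as $\tau\downarrow\kappa$, and $\rho(\tau)=\tau/2-O(\sqrt\tau)$ as $\tau\to\infty$.

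\begin{theorem}\label{thmix}
Suppose that $\log K_p/\log(1/p)\to\tau\in(0,\infty)$. The following holds on $\mathcal M(a,b)$ in the probabilistic model, and in the uniform model if $a>1$ and $pK_p\to\infty$.
\begin{enumerate}
\item If $\tau<\kappa$, some constant accuracy $\eps>0$ is not achievable.
\item If $\tau>\kappa$ and $0<\gamma<\rho(\tau)$, the accuracy $p^\gamma$ is achievable. More precisely, there is an estimator $\hat N$ of the whole urn such that $\|\hat N-N\|\leq p^\gamma K$ with probability tending to $1$, uniformly.
\item If $\tau\geq\kappa$ and $\gamma>\rho(\tau)$, the accuracy $p^\gamma$ is not achievable.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. The function $t\mapsto N(e^t)/K$ is the Laplace transform of $\mu$, so it is entire. The sample determines a smoothed version of it for $t\geq\log(1/p)$, with noise of order $K^{-1/2}e^{-at/2}$. The number of colors is found by extrapolating back to $t=0$. On the scale $\log(1/p)$, both the upper and the lower bound are governed by one subharmonic function.

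\subsection{An extremal function}

Let $h(z)=\max(-a\Re z,-b\Re z)$.

\begin{proposition}\label{extremal}
For each $\tau\geq\kappa$ there are sets $\Sigma=\{iy:|y|\geq y_0\}$ and $I=[1,R]$, with $y_0\geq0$ and $R>1$, and a uniformly continuous subharmonic function $u$ on $\C$, with the following properties.
\begin{enumerate}
\item $u(\bar z)=u(z)$, and $u$ is harmonic outside $\Sigma\cup I$. Its Riesz measure has a density on $\Sigma\cup I$, which is positive for $z=iy$, $|y|>y_0$.
\item $u-h\to0$ at infinity, $u=0$ on $\Sigma$, and $u\leq0$ on $i\R$. The function $u$ is Lipschitz on $\{\Re z\leq1/2\}$.
\item $u$ decreases on $[0,\infty)$ and $u(0)=-\rho(\tau)$. For $x\geq1$ one has $2u(x)+ax\leq-\tau$, with equality on $I$.
\end{enumerate}
\end{proposition}

\begin{proof}
All square roots are principal. Put $y_0=2\sigma/(1-\sigma^2)$ and
\[
w(z)=\frac{1-\sigma^2}2\Big(z+\sqrt{z^2+y_0^2}\Big),\qquad z\notin\Sigma .
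\]
If $\sigma>0$, this maps $\C\setminus\Sigma$ conformally onto $\{\Re w>0\}$, with inverse $z=(w-\sigma^2/w)/(1-\sigma^2)$. If $\sigma=0$, then $w=z$ in the right half-plane and $w=0$ in the left one. In both cases $w(1)=1$ and $w\to\sigma$ as $z\downarrow0$. Define $R$ by $w(R)=\beta/a$. Since
\begin{equation}\label{G2}
G(w)^2=a^2+\frac{\beta^2-a^2}{1-w^2},
\end{equation}
the function $\Phi(z)=-\frac12\big(a+G(w(z))\big)$ is holomorphic outside $\Sigma\cup I$. It is bounded away from $z=1$, and it is $O(|z-1|^{-1/2})$ near that point. Set
\[
u(z)=\Re\int_{iy_0}^z\Phi(\zeta)\,d\zeta,
\]
so that $\partial_xu=\Re\Phi$ and $\partial_yu=-\Im\Phi$.

On the upper and lower sides of $I$, the boundary values of $G$ are $i|G|$ and $-i|G|$, by~\eqref{G2}. So the period of $\Phi$ around $I$ is purely imaginary, and $u$ is single valued. It is continuous across $I$, with slope $-a/2$ along $I$. The jump of $\partial_yu$ across $I$ is $|G|\geq0$. The symmetry of $u$ follows from $\Phi(\bar z)=\overline{\Phi(z)}$.

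At $z=iy$ with $|y|>y_0$, the limits $w_+$ and $w_-$ of $w$ from the right and from the left are purely imaginary, and $|w_+|>|w_-|$. On the imaginary axis, $G$ is real and strictly decreasing in $|w|$. Hence $u=0$ on both sides of $\Sigma$, and the jump of $\partial_xu$ across $\Sigma$ is $(G(w_-)-G(w_+))/2>0$. This proves that $u$ is subharmonic and satisfies (1). The bounds on $\Phi$ give the uniform continuity and the Lipschitz property.

At infinity, $\Phi=-a+O(|z|^{-2})$ in the right half-plane. In the left half-plane $w=O(1/|z|)$, so that $\Phi=-b+O(|z|^{-2})$. Integration along circular arcs starting from $\Sigma$ gives $u-h=O(1/|z|)$. For $0<y<y_0$, the point $w(iy)$ lies in the first quadrant, so $\partial_yu(iy)=\frac12\Im G>0$ by~\eqref{G2}. Thus $u\leq0$ on $i\R$, and (2) is proved.

For real $x<1$ we have $(u(x)+bx)'=-\frac12(G(w(x))-\beta)$, and $u(x)+bx\to0$ as $x\to-\infty$. Change variables by $dx=(1+\sigma^2/w^2)\,dw/(1-\sigma^2)$. Then~\eqref{rho} gives $u(0)=-\rho(\tau)$, and~\eqref{tau} gives $u(1)+b=-(\tau-\beta)/2$, that is, $2u(1)+a=-\tau$. Finally $u'\leq-a/2$ on the positive axis, with equality on $I$. This proves (3).
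\end{proof}

\subsection{Construction of the estimator}

Here we work in the probabilistic or the Poisson model. Put $z(s)=1-(1-e^{-s})/p$ in the first case and $z(s)=1-s/p$ in the second, so that $\E(z(s)^{\tilde v}\mid v)=e^{-sv}$. For an integer $r$, define
\[
\psi_r(s,j)=s^{r+1}\Big(-\frac\partial{\partial s}\Big)^r\,\frac{1-z(s)^j}{e^s-1},\qquad
Y_r(t)=\sum_{j\geq1}W_j\,\psi_r(e^{-t},j).
\]

\begin{lemma}\label{meanvar}
Fix $\delta>0$, and let $r$ be large enough in terms of $a,b,\delta$. For small $p$ and all $t\geq(1+\delta)\log(1/p)$, every urn of $\mathcal M(a,b)$ satisfies
\[
\E(Y_r(t))=K\int\Gamma(r+1-\alpha)e^{-\alpha t}\mu(d\alpha)+O\big(Ke^{-(r+1)t}\big),\qquad
\Var(Y_r(t))\leq CKe^{-at}.
\]
\end{lemma}

\begin{proof}
Let $s=e^{-t}\leq p^{1+\delta}$. Since $(1-e^{-sv})/(e^s-1)=\sum_{n=1}^ve^{-sn}$ and $\psi_r(s,0)=0$,
\[
\E(Y_r(t))=s^{r+1}\sum_{n\geq1}N(n)\,n^re^{-sn}.
\]
For $\alpha\le b\leq r-1$, Poisson summation gives
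\[
\sum_{n\geq1}n^{r-\alpha}e^{-sn}=\Gamma(r+1-\alpha)\sum_{k\in\mathbb Z}(s+2\pi ik)^{\alpha-r-1}.
\]
The terms with $k\neq0$ contribute $O(1)$. This proves the formula for the mean.

On the disc $|\zeta-s|\leq s/2$ we have $|z(\zeta)|\leq1$, so $(1-z(\zeta)^j)/(e^\zeta-1)=O(1/s)$. On the disc $|\zeta|\leq p/j$ the same function is holomorphic, and it is $O(j/p)$ because $|z(\zeta)|^j\leq e^2$ on the boundary. Apply Cauchy's estimate on the second disc when $s\leq p/(2j)$, and on the first disc otherwise. This gives
\[
|\psi_r(s,j)|\leq C\min\big(1,(sj/p)^{r+1}\big).
\]
With $k=2r+2$, we have $\E(\tilde v^k\mid v)\leq C(1+(pv)^k)$. Hence
\[
\E\big(\psi_r(s,\tilde v)^2\big)\leq C(s/p)^k+C\,\E\big(\min(1,(sv)^k)\big).
\]
The last term is $O(s^a)$, since $\P(v\geq x)\leq x^{-a}$ and $k>a$. The first is $O(s^a)$ for large $k$, since $s/p\leq s^{\delta/(1+\delta)}$. The colors are independent, so the variance bound follows.
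\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmix}(2)]
Choose $\delta>0$ and $\tau'\in(\kappa,\tau/(1+\delta))$ with $\rho(\tau')>\gamma$. Let $u$ be the function of Proposition~\ref{extremal} for $\tau'$. Put $L=(1+\delta)\log(1/p)$, and take $r\geq\tau+a$ as in Lemma~\ref{meanvar}. Write $Y=Y_r$ and
\[
|Z|_*=\sup_{t\geq L}t^{-1}e^{at/2}|Z(t)| .
\]
Since $Y'=Y_{r+1}-(r+1)Y_r$, the variance bound also holds for $Y'$. Apply the inequality $\sup_{[t,t+1]}Z^2\leq\int_t^{t+1}(2Z^2+Z'^2)$ to $Z=Y-\E(Y)$ and sum over unit intervals. This yields $\E(|Y-\E(Y)|_*^2)\leq CK$.

Let $\hat N$ minimize $|Y-\E_{N'}(Y)|_*$, to within $1$, over all $N'\in\mathcal M(a,b)$. Denote its parameters by $\hat K$ and $\hat\mu$. Then $|\E_N(Y)-\E_{\hat N}(Y)|_*=O_\P(\sqrt K)$. Consider the signed measure
\[
\Delta=\frac{K\mu-\hat K\hat\mu}{K+\hat K},
\]
whose total variation is at most $1$, and the entire functions
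\[
f(t)=\int\Gamma(r+1-\alpha)e^{-\alpha t}\Delta(d\alpha),\qquad g(t)=\int e^{-\alpha t}\Delta(d\alpha).
\]
By Lemma~\ref{meanvar}, uniformly for $t\in[L,RL]$,
\[
|f(t)|\leq O_\P(K^{-1/2})\,te^{-at/2}+Ce^{-(r+1)t}.
\]
Since $\tau'<\tau/(1+\delta)$, with probability $1-o(1)$ we have
\[
|f(Lx)|\leq e^{-L(\tau'+ax)/2}=e^{Lu(x)}\quad\text{for all }x\in I .
\]
We work on this event. We also have $|f(Lz)|\leq Ce^{Lh(z)}$ for all $z$. The function $\log|f(Lz)|-Lu(z)$ is therefore subharmonic and bounded above outside $\Sigma\cup I$, and it is at most $C$ on $\Sigma\cup I$. The maximum principle for subharmonic functions that are bounded above allows the point at infinity to be ignored. Thus
\[
|f(Lz)|\leq Ce^{Lu(z)},\qquad z\in\C .
\]

It remains to remove the Gamma factor. Fix $\rho_1\in(\gamma,\rho(\tau'))$. By uniform continuity, there is $\eta>0$ such that $u\leq-\rho_1$ within distance $\eta$ of $[0,\infty)$. Cauchy's estimate gives, for $t\geq0$ and $k\leq\eta L$,
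\[
|f^{(k)}(t)|\leq Ck!\,(\eta L)^{-k}e^{-\rho_1L}\leq Ce^{-\rho_1L}.
\]
For every $k$ we also have $|f^{(k)}(t)|\leq Cb^k$. The function $\alpha/\Gamma(r+1-\alpha)=\sum_kc_k\alpha^k$ is entire, and $g'=-\sum_k(-1)^kc_kf^{(k)}$. The sum $\sum_{k>\eta L}|c_k|b^k$ decays faster than any exponential of $L$. Hence $|g'(t)|\leq Ce^{-\rho_1L}$ on $[0,\infty)$. Together with $|g'(t)|\leq be^{-at}$, this gives
\[
\frac{\|\hat N-N\|}{K+\hat K}\leq\int_0^\infty|g'(t)|\,dt\leq CLe^{-\rho_1L}=o(p^\gamma).
\]
In particular $\hat K\leq2K$ for small $p$, and the result follows.
\end{proof}

\subsection{Two urns that cannot be told apart}

We now prove parts (1) and (3) of Theorem~\ref{thmix}. Put $L=\log(1/p)$. We choose a number $\tau'>\tau$ and a function $u$ as follows.

For part (3), we may decrease $\gamma$ and assume $\rho(\tau)<\gamma<(\tau-a)/2$. Take $\tau'>\tau$ with $\rho(\tau')<\gamma$, and let $u$ be the function of Proposition~\ref{extremal} for $\tau'$.

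For part (1), take $b'\in(a,b)$ with $\tau':=\kappa(a,b')>\tau$. Let $u$ be the function of Proposition~\ref{extremal} for the interval $[a,b']$ and the value $\tau'$, plus $(b-b')\max(-\Re z,0)$. This function has all the properties listed in the proposition for $[a,b]$ and $\tau'$, with $y_0=0$ and $u(0)=0$. In addition, its Riesz density on $i\R$ is at least $(b-b')/2\pi$.

In both cases, fix $\tau''\in(\tau,\tau')$. Since $u$ is continuous and $u(1)=-(\tau'+a)/2$, we can fix an integer $J\geq2$ such that
\begin{equation}\label{J}
u(x)-J(1-x)\leq-(\tau''+a)/2,\qquad0\leq x\leq1 .
\end{equation}
Constants may depend on $u$ and $J$. Put $n_0=\lfloor e^{L-2}\rfloor$.

\begin{proposition}\label{phi}
For large $L$ there is a real continuous function $g$ on $[a,b]$ whose transform $\varphi(t)=\int_a^be^{-\alpha t}g(\alpha)\,d\alpha$ has the following properties.
\begin{enumerate}
\item $\varphi(0)\geq ce^{Lu(0)}$. Moreover $\|g\|_\infty\leq C$ in the case of part (1), and $\|g\|_\infty\leq L^C$ in the case of part (3).
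\item $|\varphi(t)|\leq\exp(Lu(t/L)+o(L))$ uniformly for $t\geq0$, and the same bound holds for $\varphi'(t)$ when $t\geq1$.
\item $\sum_{n=1}^{n_0}\varphi(\log n)\,n^i=0$ for $0\leq i<J$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: an entire function of the right size.} Let $U(t)=Lu((t+1)/L)$. Its Riesz measure $\nu$ is carried by three rays: the two vertical rays issued from $-1$, and $[L-1,\infty)$. The function $U$ is harmonic near $0$, symmetric, and at most $C(L+|t|)$. Hadamard's representation of subharmonic functions of order one~\cite[Chapter~4]{HK} gives a real number $A$ such that
\[
U(t)=U(0)+A\Re t+\int\Big(\log|1-t/\zeta|+\Re(t/\zeta)\Big)\nu(d\zeta).
\]
On each ray, let $\nu^*(\zeta)$ be the mass between the origin of the ray and $\zeta$. Place a point $\zeta_k$ where $\nu^*$ first reaches each positive integer. The discrepancy $e=\lfloor\nu^*\rfloor-\nu^*$ is bounded by $1$ in absolute value. So $\int\zeta^{-1}de(\zeta)$, summed over the three rays, converges, and it is real by symmetry. Put $A'=A-\int\zeta^{-1}de$ and
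\[
F(t)=e^{U(0)+A't}\prod_k(1-t/\zeta_k)e^{t/\zeta_k}.
\]
This is a real entire function, and $\log|F(t)|-U(t)=\int\log|1-t/\zeta|\,de(\zeta)$. Let $d(t)$ be the distance from $t$ to the rays. Integration by parts gives
\begin{equation}\label{atom}
\big|\log|F(t)|-U(t)\big|\leq\int_{\rm rays}\frac{|t|\,|d\zeta|}{|\zeta|\,|\zeta-t|}\leq C\log\frac{2+|t|}{\min(1,d(t))}.
\end{equation}
For the last inequality, note that $|\zeta|\geq1$ on the rays. The integrand is at most $2|t|/|\zeta|^2$ for $|\zeta|\geq2|t|$, and at most $1/|\zeta|+1/|\zeta-t|$ elsewhere. Averaging~\eqref{atom} over a circle of radius $1$, and using the subharmonicity of $\log|F|$, we obtain an absolute constant $C_0$ such that
\begin{equation}\label{upF}
|F(t)|\leq(2+|t|)^{C_0}\exp\Big(\max_{|\zeta-t|\leq1}U(\zeta)\Big),\qquad t\in\C .
\end{equation}

\emph{Step 2: decay on the imaginary axis.} Fix an integer $M$ with $2M\geq C_0+J+2$. Let $f$ be $F$ divided by the factors $1-t/\zeta_k$ of the first $M$ zeros on each vertical ray. Let $\Lambda$ be the largest modulus of these zeros. By the properties of the Riesz density, $\Lambda=O(1)$ in the case of part (1), and $\Lambda=O(L)$ in the case of part (3). For $\Re t\geq0$ we have $|t-\zeta_k|\geq1$, and therefore
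\[
\frac{1+|t|}{3\Lambda^2}\leq|1-t/\zeta_k|\leq1+|t| .
\]
With~\eqref{upF}, this gives
\begin{equation}\label{upf}
|f(t)|\leq C\Lambda^{4M}(1+|t|)^{-J-2}\exp\Big(\max_{|\zeta-t|\leq1}U(\zeta)\Big),\qquad\Re t\geq0 .
\end{equation}
The function $f$ is positive on $[0,L-2]$, where it has no zero. By~\eqref{atom} and the Lipschitz property of $u$,
\begin{equation}\label{lowf}
f(0)=e^{U(0)}\geq ce^{Lu(0)},\qquad f(t)\geq cf(0)\quad\text{for }0\leq t\leq\log(J+1).
\end{equation}

\emph{Step 3: moment conditions.} By linear algebra, there is a nonzero real polynomial $Q$ of degree at most $J$ such that
\begin{equation}\label{orth}
\sum_{n=1}^{n_0}f(\log n)\,Q(\log n)\,n^i=0,\qquad0\leq i<J .
\end{equation}
The function $Q(\log x)$ changes sign $J$ times in $(1,n_0)$. Otherwise, testing~\eqref{orth} against the polynomial that vanishes at its sign changes would give a sum of terms of one sign, not all zero. So we may normalize
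\[
Q(t)=\prod_{i=1}^J\Big(1-\frac t{\log x_i}\Big),\qquad1<x_1<\dots<x_J<n_0 .
\]
We claim that $\log x_1\geq c$. Test~\eqref{orth} against $\prod_{i\geq2}(n-x_i)$. This shows that $\log x_1$ is the mean of $\log n$ for the nonnegative weights
\[
\omega(n)=f(\log n)\prod_{i\geq2}(\log n-\log x_i)(n-x_i),\qquad1\leq n\leq n_0 .
\]
Some $n_*\in\{2,\dots,J+1\}$ is at distance at least $1/2$ from each of $x_2,\dots,x_J$. For this integer, $x_i-1\leq C|n_*-x_i|$ and $\log x_i\leq C|\log n_*-\log x_i|$ for all $i\geq2$. With~\eqref{lowf}, we get $\omega(n_*)\geq c\,\omega(1)$, which proves the claim. The coefficients of $Q$ are therefore bounded uniformly in $L$.

\emph{Step 4: conclusion.} Put $\varphi=Qf$. Property (3) is~\eqref{orth}, and $\varphi(0)=f(0)$. Property (2) follows from~\eqref{upf}, the uniform continuity of $u$, and Cauchy's estimate. Since $u\leq0$ on $i\R$ and $u$ is Lipschitz near this axis, \eqref{upf} also gives
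\[
|\varphi(iy)|\leq C\Lambda^{4M}(1+|y|)^{-2},\qquad y\in\R .
\]
By~\eqref{upF} and the boundedness of $u-h$, for fixed $L$ the function $|\varphi(t)|e^{-h(t)}$ grows at most polynomially on $\C$. By the Paley--Wiener--Schwartz theorem, $\varphi$ is the Laplace transform of a distribution $g$ supported in $[a,b]$. Fourier inversion on $i\R$ shows that $g$ is a real continuous function with $\|g\|_\infty\leq C\Lambda^{4M}$. This proves (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmix}(1) and (3)]
Let $\mu_0$ be the average of the Dirac mass at $a$ and the uniform law on $[a,b]$. Let $N_0$ have $K_p$ colors and mixing measure $\mu_0$. It satisfies the hypothesis of Lemma~\ref{chi}. Put
\[
\theta_0=\min\Big(1,\frac1{4(b-a)\|g\|_\infty}\Big),
\]
and let $\theta\in[0,\theta_0]$ be the largest number such that $K_1=K_p(1+\theta\varphi(0))$ is an integer. The measure $K_p(\mu_0+\theta g(\alpha)\,d\alpha)$ is nonnegative and has mass $K_1\leq5K_p/4$. It defines an urn $N_1\in\mathcal M(a,b)$, with
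\[
D(n):=N_1(n)-N_0(n)=K_p\,\theta\,\varphi(\log n).
\]
We have $K_1/K_p-1\geq\theta_0\varphi(0)-1/K_p$. For small $p$, Proposition~\ref{phi}(1) shows that this exceeds a positive constant in the case of part (1), and exceeds $5p^\gamma$ in the case of part (3). In the uniform model, $p^\gamma\geq(pK_p)^{-1/2}$ because $\gamma<(\tau-1)/2$. By Lemma~\ref{two}, it only remains to prove that $\chi(TD)\to0$.

Write $D=D_1+D_2+D_3$, where
\[
D_1(n)=D(n)\ind{n\leq n_0},\qquad D_2(n)=-D(n_0+1)\ind{n\leq n_0},
\]
and $D_3(n)=D(\max(n,n_0+1))$. By Proposition~\ref{phi}(2) and~\eqref{J},
\[
|D(n)|(np)^J\leq\xi:=K_p\,p^{(\tau''+a)/2-o(1)},\qquad n\leq n_0+1 .
\]
Proposition~\ref{phi}(3) and Lemma~\ref{chi}(2) give $|(TD_1)_j|\leq C2^{-j}\xi$. Also $|(TD_2)_j|\leq|D(n_0+1)|/j!\leq C2^{-j}\xi$, because $e^{-2}\le(n_0+1)p\le 1$. Hence, by Lemma~\ref{chi}(1),
\[
\chi(TD_1+TD_2)^2\leq K_p\,p^{\tau''-o(1)}\longrightarrow0 .
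\]
For $D_3$, use Lemma~\ref{chi}(3) and the bound on $\varphi'$. With $x_n=(\log n)/L$, they give
\[
\chi(TD_3)^2\leq K_p\,e^{o(L)}\sum_{n>n_0}\frac1n\exp\big(L(2u(x_n)+ax_n)\big).
\]
In this range $2u(x)+ax\leq-\tau'+o(1)$. For $x$ beyond a fixed constant, $2u(x)+ax\leq-\tau'-ax/2$, because $u-h\to0$. The right-hand side is therefore at most $K_p\,p^{\tau'-o(1)}$, which tends to $0$.
\end{proof}

\section{Piecewise Pareto distributions}\label{pieces}

\begin{theorem}\label{thpiece}
Let $m\geq2$ and $0<a<b<2m-2$, and put
\[
e_p=\big(K_p\,p^{4m-4-a}\big)^{-1/2}.
\]
The following holds on $\mathcal P_m(a,b)$ in the probabilistic model, and in the uniform model if $a>1$ and $pK_p\to\infty$.
\begin{enumerate}
\item There is an estimator $\hat N$ such that $\hat N(n)-N(n)=O_\P(Ke_p)$ for every fixed $n$. In particular, $\eps_p$ is achievable if $\eps_p/e_p\to\infty$. If $e_p\to0$, then also $\|\hat N-N\|=o_\P(K)$.
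\item If $\eps_p\to0$ and $\eps_p/e_p\to0$, then $\eps_p$ is not achievable.
\end{enumerate}
Consequently, some accuracy tending to $0$ is achievable if and only if $K_p\,p^{4m-4-a}\to\infty$.
\end{theorem}

\subsection{A stability inequality}

In the probabilistic and Poisson models, summation by parts gives
\begin{equation}\label{Wplus}
\E_N(W_j^+)=p^j\sum_{n\geq1}N(n)\,\pi_j(n)\,q^n .
\end{equation}
In the first model $q=1-p$ and $\pi_j(n)=(1-p)^{-j}\binom{n-1}{j-1}$. In the second, $q=e^{-p}$ and $\pi_j(n)=\int_0^1(n-y)^{j-1}e^{py}dy/(j-1)!$. In both cases $\pi_j$ is a polynomial of degree $j-1$. For small $p$ its coefficients are bounded, and its leading coefficient is bounded away from $0$. For a sequence $x=(x_j)$, put
\[
|x|_m=\max_{1\leq j\leq2m}p^{-\min(j,2m-2)}|x_j| .
\]

Two urns of $\mathcal P_m(a,b)$ can cross $2m-1$ times. A direct sign change argument would then involve the weight $p^{-2m}$. The point of the next proposition is that the last two crossings cost nothing, wherever they are located.

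\begin{proposition}\label{stab}
Under the hypotheses of Theorem~\ref{thpiece}, for small $p$, all $N,N'\in\mathcal P_m(a,b)$ and all $n\leq c/p$,
\[
|N(n)-N'(n)|\leq Cn^{2m-3}\,\big|\E_N(W^+)-\E_{N'}(W^+)\big|_m .
\]
\end{proposition}

\begin{proof}
We allow $K$ and $K'$ to be positive reals, the mean values being defined by~\eqref{Wplus}. Put $k=2m-3$, $D=N-N'$ and $\ell(t)=\log(N(e^t)/N'(e^t))$. The function $\ell$ is continuous and piecewise linear, with at most $k+2$ pieces. Both sides of the inequality are continuous in $K'$. So we may assume that $\ell$ vanishes neither at $0$ nor at a break point. By symmetry, let $\ell(0)>0$.

Each piece contains at most one zero of $\ell$, and each zero is a sign change. Let $x_1<x_2<\cdots$ be the corresponding zeros of $D$ in $(1,\infty)$, the missing ones being set to $\infty$. Put $r=x_{k+1}$, $r'=x_{k+2}$ and
\[
P(x)=\prod_{i=1}^k\Big(1-\frac x{\lfloor x_i\rfloor+1/2}\Big).
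\]
The coefficients of $P$ are bounded, and $|P(n)|\geq(2n+1)^{-k}$ at positive integers. At these integers, the product $H=DP$ is nonnegative on $[1,r]$, nonpositive on $[r,r']$ and nonnegative on $[r',\infty)$.

We shall find a polynomial $Q(x)$, of degree at most $2$ in $px$ and with bounded coefficients in that variable, such that
\begin{equation}\label{goal}
\sum_{n\geq1}H(n)Q(n)q^n\geq c\sum_{n\leq c/p}|H(n)| .
\end{equation}
This is enough. Indeed, the coefficient of $x^i$ in $PQ$ is $O(p^{\max(i-k,0)})$. Hence $PQ=\sum_{j\leq2m}c_j\pi_j$ with $c_j=O(p^{\max(j-2m+2,0)})$. By~\eqref{Wplus}, the left-hand side of~\eqref{goal} is then at most $C|\E_N(W^+)-\E_{N'}(W^+)|_m$.

\emph{A growth estimate.} Suppose that $r<\infty$. On $[\log r,\infty)$ the function $\ell$ has at most two pieces, so it is convex or concave, and it vanishes at $\log r$. If $r'<\infty$, the chord slope $\ell(t)/(t-\log r')$ is monotone and vanishes at $\log r$, so its absolute value is nondecreasing. If $r'=\infty$, then $|\ell|$ is nonnegative and either convex or concave, so it is itself nondecreasing. In both cases, if $r<x\leq y$ and $|\log(y/r')|\geq\log(4/3)$, then
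\[
|\ell(\log x)|\leq\big(1+4\log(y/x)\big)\,|\ell(\log y)| .
\]
Now $|D|=\max(N,N')(1-e^{-|\ell|})$, the function $x^b\max(N,N')(x)$ is nondecreasing, and $1-e^{-\lambda s}\leq\lambda(1-e^{-s})$ for $\lambda\geq1$. For integers $x,y$ as above we also have $|P(x)|\leq(x/y)^k|P(y)|$, since all roots of $P$ lie in $(0,x)$. Therefore
\[
|H(x)|\leq(x/y)^{k-b}\big(1+4\log(y/x)\big)\,|H(y)| .
\]
Because $k-b>-1$, summation over $x$ gives
\begin{equation}\label{growth}
\sum_{r<n\leq y}|H(n)|\leq Cy\,|H(y)| .
\end{equation}

Put $y_1=2/p$ if $r'\geq4/p$, and $y_1=6/p$ otherwise. Let $\mathcal I$ be the set of integers in $[y_1,y_1+1/p]$. When $r\leq1/p$, inequality~\eqref{growth} applies to every $y\in\mathcal I$. Averaging over $\mathcal I$, we obtain a constant $C_1$, depending only on $m$ and $b$, such that
\begin{equation}\label{avg}
\Sigma_1:=\sum_{r<n\leq y_1}|H(n)|\leq C_1\sum_{y\in\mathcal I}|H(y)| .
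\end{equation}

\emph{Choice of $Q$.} Let $A=\max(1,8e^8C_1)$. If $r>1/(8Ap)$, take $Q(x)=(1-x/r)(1-x/r')$. Then all terms in~\eqref{goal} are nonnegative, and $Q\geq1/4$ on $[1,1/(16Ap)]$. So~\eqref{goal} holds.

If $r\leq1/(8Ap)$, take
\[
Q(x)=\begin{cases}(1-x/r')(1-Apx)&\text{if }r'\geq4/p,\\ 1+Ap^2x(x-r')&\text{if }r'<4/p.\end{cases}
\]
In both cases the following four facts are immediate from the sign pattern of $H$:
\begin{itemize}
\item $Q\geq1/2$ on $[1,r]$;
\item $H(n)Q(n)\geq-|H(n)|$ for $n>r$;
\item $H(n)Q(n)\geq0$ for $n\geq y_1$;
\item $|Q|\geq A/4$ on $\mathcal I$.
\end{itemize}
Also $q^n\geq e^{-8}$ on $\mathcal I$ for small $p$. By~\eqref{avg}, the terms with $n>r$ in~\eqref{goal} add up to at least
\[
\frac{Ae^{-8}}4\sum_{y\in\mathcal I}|H(y)|-\Sigma_1\geq\Sigma_1 .
\]
The terms with $n\leq r$ add up to at least $c\sum_{n\leq r}|H(n)|$. This proves~\eqref{goal}.
\end{proof}

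\subsection{Proof of Theorem~\ref{thpiece}}

(1) By Lemma~\ref{simul}, it suffices to work in the probabilistic and Poisson models. There $W_j^+$ is binomial, so~\eqref{Wplus} gives
\[
\Var(W_j^+)\leq\E(W_j^+)\leq CKp^j\sum_{n\geq1}n^{j-1-a}e^{-pn}.
\]
For $j\geq2m-2>a$, this is $O(Kp^a)$. For $j<2m-2$, the resulting bound on $p^{-2j}\Var(W_j^+)$ is smaller than the bound for $j=2m-2$. Hence
\[
|W^+-\E_N(W^+)|_m=O_\P\big(K^{1/2}p^{a/2-2m+2}\big)=O_\P(Ke_p).
\]
Let $\hat N$ minimize $|W^+-\E_{N'}(W^+)|_m$, to within $1$, over all $N'\in\mathcal P_m(a,b)$. Proposition~\ref{stab} gives $\hat N(n)-N(n)=O_\P(Ke_p)$ for each fixed $n$. If $e_p\to0$, the claim on $\|\hat N-N\|$ follows, because $N(n)\leq Kn^{-a}$ and $\hat N(n)\leq\hat Kn^{-a}$.

(2) In the uniform model we may replace $\eps_p$ by $\max(\eps_p,(pK_p)^{-1/2})$, which preserves the hypotheses. Let $N_0$ have $K_p$ colors and break points at $x=2i+1/2$, for $1\leq i\leq m-1$. Give its first $m-1$ pieces distinct exponents in $(a,b)$, and its last piece the exponent $a$. The hypothesis of Lemma~\ref{chi} holds.

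Each of the first $m-1$ pieces contains exactly two integers, and in log--log scale it is the line through the values at these integers. Hence every small relative perturbation of $N_0(1),\dots,N_0(2m-2)$ that keeps $N_0(1)$ an integer is again an urn of $\mathcal P_m(a,b)$, with slightly displaced break points. Take $N_1=N_0+D$, where
\[
D(n)=\lceil5\eps_pK_p\rceil\,(-1)^{n-1}\binom{2m-3}{n-1}.
\]
This sequence vanishes for $n>2m-2$, and it annihilates the polynomials of degree less than $2m-3$. Parts (2) and (1) of Lemma~\ref{chi}, with $J=2m-3$, give
\[
\chi(TD)^2\leq C\,\frac{(\eps_pK_p+1)^2\,p^{4m-4}}{K_p\,p^a}\leq C\Big(\frac{\eps_p}{e_p}\Big)^2+o(1)\longrightarrow0 .
\]
Lemma~\ref{two} completes the proof. The last assertion of the theorem follows from (1), and from (2) applied along a subsequence on which $e_p$ is bounded away from $0$.\qed

\section{Concluding remarks on sampling and identification}\label{conclusion}

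An urn built from several Pareto laws with exponents in $[a,b]$ can be identified at a sampling rate that is a negative power of $K$, whereas an arbitrary urn requires $p\log V\to\infty$. For mixtures, the critical rate is $p=K^{-1/\kappa+o(1)}$, however many components there are. The upper bound $b$ cannot be dropped: since $\kappa(a,b)\to\infty$ as $b\to\infty$, Theorem~\ref{thmix}(1) shows that no polynomial size suffices for mixtures with unbounded exponents. For piecewise Pareto urns with $b<2m-2$, each additional piece multiplies the required number of colors by $p^{-4}$. The thresholds and rates are the same for the two sampling rules of~\cite{FGR}, although the uniform model also reveals $V$ to within $1/p$.

These are worst case results, and they assume that the urn belongs exactly to the stated class. The lower bounds carry over to any larger class, but the upper bounds need not. The estimators are defined by a minimum distance rule, and we have not studied how to compute them efficiently. We have not determined whether $K$ is identifiable at the critical value $\tau=\kappa$ in Theorem~\ref{thmix}, nor the exact exponent in Theorem~\ref{thpiece} when $b\geq2m-2$.

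\end{document}
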